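# A Short Convergence Proof for the Randomized Block-Coordinate Primal-Dual Algorithm TriPD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the convergence theorem of Latafat, Freris and Patrinos for the primal-dual algorithm TriPD and its randomized block-coordinate version. The stepsize matrices, the activation laws and the Fejér-type inequalities keep their original generality. The one-step inequality is read off from the two proximal steps, with no operator-splitting framework and no cocoercivity theorem. Almost sure convergence follows from a bound on the probability of leaving a ball, proved by a short induction. This removes both the martingale convergence theorem and the separability argument of the standard proof. The linear convergence theorems are also recovered. For piecewise linear-quadratic costs, the required error bound is checked at the vertices of finitely many polytopes.

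**Index Terms.** Primal-dual splitting, random coordinate updates, Fejér monotonicity, error bounds.

## I. Introduction

Our subject is the structured convex problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)+g(x)+h(Lx), \tag{1}
$$

in which $f$ is smooth, $g$ and $h$ are accessed through their proximal mappings, and $L$ is a matrix. Latafat, Freris and Patrinos [1] introduced the algorithm TriPD for this problem. Their main convergence result [1, Thm. II.5] says that its iterates are Fejér monotone in a block-diagonal metric and converge to a primal-dual solution. The randomized form of this result [1, Thm. III.1] says that, with the same stepsizes, convergence holds almost surely when only random blocks of coordinates are updated.

We prove both statements in full, in Appendices A and B. Appendix C proves the two rate theorems [1, Thms. IV.5 and IV.6]. No result of [1] is used. The theorems belong to [1], and our contribution is the simplification of their proofs, described in the next three subsections.

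### A. The One-Step Inequality

In [1] the iteration is rewritten as a triangularly preconditioned three-operator splitting, following [2]. The key estimate is derived in that form from the Baillon–Haddad theorem and Young's inequality, and is then translated back through matrix identities.

We write the optimality conditions of the two proximal steps in terms of the displacement of the iterate. The coupling terms cancel, and expanding one square gives the inequality. The smooth term is handled by evaluating $f$ at two points. The cancellation is the known mechanism of hybrid proximal extragradient methods [3], [4], so this part streamlines existing ideas (see Section II-A).

### B. Almost Sure Convergence

The main saving is in the probabilistic argument. The shortest earlier route known to us is that of Iutzeler et al. [5], Bianchi et al. [6] and Combettes and Pesquet [7], to which [1] refers for the end of its proof. It has three stages:

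1. Reweight the norm by the activation probabilities.
2. Apply the Robbins–Siegmund lemma, or the supermartingale convergence theorem, to show that the distance to each fixed solution converges almost surely.
3. Pass through a countable dense set of solutions to make the exceptional null set independent of the solution, so that a random cluster point can be substituted for it.

We keep the first stage and dispense with the other two. The iterates must come arbitrarily close to some solution, and a run started very close to a solution is unlikely ever to move far from it. The iterates are therefore Cauchy.

The escape estimate is a case of Ville's inequality [8], which we prove directly. Its use for trapping a Markov process is classical in stochastic stability theory [9]. The closest recent work is that of Pischke and Powell [10], who combine martingale estimates with measurable selections of nearby solutions to obtain rates under a regularity hypothesis. A quantitative theory under compactness is given in [11]. We need no regularity hypothesis and no selection theorem.

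### C. Linear Convergence

The inclusion behind the one-step inequality also gives the linear rates. To verify metric subregularity, [1] invokes the theory of polyhedral multifunctions, which goes back to Robinson [12], and the characterization of quadratic growth in [13]. We replace the first by a check at finitely many vertices, an elementary device for which we claim no priority. We replace the second by one proximal step, in the spirit of Drusvyatskiy and Lewis [14].

### Notation and Preliminaries

For $V\succ0$ we write $\langle x,y\rangle_V=\langle x,Vy\rangle$. The associated norm is $\|\cdot\|_V$ and the distance to a set $X$ is $d_V(\cdot,X)$. The subscript is dropped when $V=I$.

Let $\varphi$ be proper, closed and convex, with conjugate $\varphi^*$. Its subdifferential is monotone: $\langle y-y',x-x'\rangle\ge0$ for $y\in\partial\varphi(x)$ and $y'\in\partial\varphi(x')$. Also $\partial\varphi^*=(\partial\varphi)^{-1}$. The mapping $\operatorname{prox}^V_\varphi(y)=\operatorname{argmin}_w\{\varphi(w)+\frac12\|w-y\|_V^2\}$ is nonexpansive for $\|\cdot\|_V$, and

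$$
w=\operatorname{prox}^V_\varphi(y)\iff V(y-w)\in\partial\varphi(w). \tag{2}
$$

These textbook facts can be found in [15], [16].

A nonnegative sequence $(t_k)$ tends to zero *Q-linearly* if $t_{k+1}\le\theta t_k$ for some $\theta\in(0,1)$ and all large $k$. A sequence of vectors converges *R-linearly* if its distance to the limit is bounded by such a sequence. We write a.s. for almost surely.

## II. The Primal-Dual Algorithm

The standing hypotheses are those of [1].

**Assumption 1.**

(i) The functions $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $h:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ are proper, closed and convex, and $L\in\mathbb R^{r\times n}$.

(ii) The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and there are $\beta_f\ge0$ and $Q\succ0$ with

$$
\|\nabla f(x)-\nabla f(y)\|_{Q^{-1}}\le\beta_f\|x-y\|_Q\qquad\text{for all }x,y. \tag{3}
$$

(iii) Problem (1) has a solution, and $Lx\in\operatorname{ri}\operatorname{dom}h$ for some $x\in\operatorname{ri}\operatorname{dom}g$.

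By (3), $\langle\nabla f(y+tw)-\nabla f(y),w\rangle\le t\beta_f\|w\|_Q^2$ for $t\ge0$. Integration over $t\in[0,1]$ gives

$$
f(y+w)\le f(y)+\langle\nabla f(y),w\rangle+\tfrac{\beta_f}{2}\|w\|_Q^2. \tag{4}
$$

The dual of (1) minimizes $(f+g)^*(-L^\top u)+h^*(u)$. Let $\mathcal S$ be the product of the dual and primal solution sets, which is closed and convex. As in [1], Fenchel duality [15, Cor. 31.2.1 and Thm. 31.3] shows under Assumption 1 that $\mathcal S$ is nonempty and consists of the pairs $z^\star=(u^\star,x^\star)$ with

$$
Lx^\star\in\partial h^*(u^\star),\qquad -\nabla f(x^\star)-L^\top u^\star\in\partial g(x^\star). \tag{5}
$$

**Assumption 2 (Stepsizes).** The symmetric matrices $\Sigma\in\mathbb R^{r\times r}$ and $\Gamma\in\mathbb R^{n\times n}$ are positive definite, and

$$
D:=\Gamma^{-1}-\tfrac{\beta_f}{2}Q-L^\top\Sigma L\succ0. \tag{6}
$$

For $z=(u,x)$, define $\bar z=(\bar u,\bar x)$ and $Tz$ by

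$$
\begin{aligned}
\bar u&=\operatorname{prox}^{\Sigma^{-1}}_{h^*}(u+\Sigma Lx),\\
\bar x&=\operatorname{prox}^{\Gamma^{-1}}_{g}\big(x-\Gamma\nabla f(x)-\Gamma L^\top\bar u\big),\\
Tz&=\big(\bar u+\Sigma L(\bar x-x),\ \bar x\big).
\end{aligned} \tag{7}
$$

Both depend continuously on $z$.

> **Algorithm 1 (TriPD [1]).** Choose $z^0\in\mathbb R^{r+n}$. For $k=0,1,\dots$, set $z^{k+1}=Tz^k$.

Two matrices enter the convergence theorem:

$$
S=\begin{pmatrix}\Sigma^{-1}&0\\0&\Gamma^{-1}\end{pmatrix},\qquad
G=\begin{pmatrix}\Sigma^{-1}&-L\\-L^\top&\Gamma^{-1}-\frac{\beta_f}{2}Q\end{pmatrix}. \tag{8}
$$

The matrix $G$ is the one written $2\tilde P-S$ in [1]. It is positive definite because

$$
\langle(a,b),G(a,b)\rangle=\|a-\Sigma Lb\|_{\Sigma^{-1}}^2+\|b\|_D^2 .
$$

The analysis rests on the following estimate.

**Lemma II.1.** *Under Assumptions 1 and 2, every $z\in\mathbb R^{r+n}$ and $z^\star\in\mathcal S$ satisfy*

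$$
\|Tz-z^\star\|_S^2\le\|z-z^\star\|_S^2-\|Tz-z\|_G^2. \tag{9}
$$

*Moreover, $\mathcal S$ is the set of fixed points of $T$.*

*Proof.* Given in Appendix A.

**Theorem II.2** ([1, Thm. II.5])**.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy*

$$
\|z^{k+1}-z^\star\|_S^2\le\|z^k-z^\star\|_S^2-\|z^{k+1}-z^k\|_G^2 \tag{10}
$$

*for every $z^\star\in\mathcal S$, and they converge to a point of $\mathcal S$.*

*Proof.* Given in Appendix A.

### A. Related Analyses

After a change of state variable, TriPD becomes the method of Condat [17] and Vũ [18], as noted in [19, Sec. 3]. The usual metric for that method is not block diagonal, so its analysis does not directly supply (9).

Fercoq [20, Lem. 2] proves a two-point version of (9) for scalar stepsizes, with the primal and dual roles exchanged, and deduces that the operator is averaged. Only the comparison with a solution is needed here.

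Shen et al. [4, Props. 4 and 6] place the splitting of [2] in a variable-metric extension of the framework of Solodov and Svaiter [3]. Inclusion (16) below is the form their observation takes for TriPD. The bound on the gradient term is also a known three-point inequality; see [21, Cor. 7.2]. We obtain it by taking the textbook proof of cocoercivity and fixing the trial displacement at half the primal step. This avoids Young's inequality and a separate treatment of $\beta_f=0$.

## III. The Randomized Block-Coordinate Algorithm

The coordinates of $z$ are now divided into $m$ blocks, and a random subset of the blocks is updated at each iteration.

**Assumption 3.**

(i) The matrices $U_1,\dots,U_m$ are diagonal, have entries in $\{0,1\}$, and sum to $I$.

(ii) The random vectors $\epsilon^1,\epsilon^2,\dots\in\{0,1\}^m$ are independent copies of a vector $\epsilon$ with $p_i:=\mathbb P(\epsilon_i=1)>0$ for each $i$.

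(iii) The matrix $S$ commutes with every $U_i$.

The entries of $\epsilon$ may depend on each other in any way. Put

$$
\hat T^{(\epsilon)}z=z+\sum_{i=1}^m\epsilon_iU_i(Tz-z),\qquad
\Pi=\sum_{i=1}^mp_iU_i,\qquad W=\Pi^{-1}S .
$$

By (iii), $W=\sum_ip_i^{-1}U_iSU_i$ is symmetric positive definite.

> **Algorithm 2 (Block-coordinate TriPD [1]).** Choose $z^0\in\mathbb R^{r+n}$. For $k=0,1,\dots$, draw $\epsilon^{k+1}$ and set $z^{k+1}=\hat T^{(\epsilon^{k+1})}z^k$.

**Remark III.1.** Condition (iii) holds when $\Sigma$ and $\Gamma$ are diagonal, as assumed in [1]. It also holds for arbitrary stepsize matrices when $m=1$. Algorithm 1 is thus the case $m=1$, $p_1=1$, $W=S$.

We write $\mathbb P_z$ for probabilities when $z^0=z$, and $\mathbb E_k$ for expectation given $\epsilon^1,\dots,\epsilon^k$. The next lemma transfers (9) to a random step and bounds the probability of leaving a ball.

**Lemma III.2.** *Under Assumptions 1–3, for every $z\in\mathbb R^{r+n}$, $z^\star\in\mathcal S$ and $\rho>0$,*

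$$
\mathbb E\|\hat T^{(\epsilon)}z-z^\star\|_W^2\le\|z-z^\star\|_W^2-\|Tz-z\|_G^2, \tag{11}
$$

$$
\mathbb P_z\Big(\sup_{k\ge0}\|z^k-z^\star\|_W>\rho\Big)\le\frac{\|z-z^\star\|_W^2}{\rho^2}. \tag{12}
$$

*Proof.* Given in Appendix B.

Estimate (12) is used twice. Large balls give boundedness, and small balls give the Cauchy property.

**Theorem III.3** ([1, Thm. III.1])**.** *Under Assumptions 1–3, the iterates of Algorithm 2 satisfy*

$$
\mathbb E_k\|z^{k+1}-z^\star\|_{\Pi^{-1}S}^2\le\|z^k-z^\star\|_{\Pi^{-1}S}^2-\|Tz^k-z^k\|_G^2 \tag{13}
$$

*for every $z^\star\in\mathcal S$, and they converge a.s. to a random point of $\mathcal S$.*

*Proof.* Given in Appendix B.

## IV. Linear Convergence

Conditions (5) say that $0\in Fz^\star$, where

$$
F(u,x)=\big(\partial h^*(u)-Lx\big)\times\big(\partial g(x)+\nabla f(x)+L^\top u\big).
$$

**Definition IV.1.** The operator $F$ has an *error bound on* a set $\mathcal K$ if, for some $\eta>0$,

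$$
d(z,\mathcal S)\le\eta\|v\|\qquad\text{for all }z\in\mathcal K,\ v\in Fz. \tag{14}
$$

It is *metrically subregular* at $z^\star\in\mathcal S$ for $0$ if it has an error bound on a neighborhood of $z^\star$. It is *globally* metrically subregular for $0$ if it has one on $\mathbb R^{r+n}$.

An error bound makes each step a contraction of the distance to $\mathcal S$.

**Lemma IV.2.** *Under Assumptions 1–3, suppose that $F$ has an error bound on $\mathcal K$. Then there is $\theta\in(0,1)$ such that*

$$
\mathbb E\,d_W^2(\hat T^{(\epsilon)}z,\mathcal S)\le\theta\,d_W^2(z,\mathcal S)\qquad\text{whenever }\bar z\in\mathcal K. \tag{15}
$$

Two classes of costs are treated in [1]. The first is described by the following condition, in which we have chosen a common constant and radius for the two parts.

**Assumption 4 (Strong subregularity).** There are $z^\star\in\mathcal S$, $\eta>0$ and $\delta\in(0,\infty]$ such that

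(i) $\|x-x^\star\|\le\eta\|y+L^\top u^\star\|$ whenever $\|x-x^\star\|<\delta$ and $y\in\nabla f(x)+\partial g(x)$;

(ii) $\|u-u^\star\|\le\eta\|y-Lx^\star\|$ whenever $\|u-u^\star\|<\delta$ and $y\in\partial h^*(u)$.

The assumption holds *globally* if $\delta=\infty$.

**Lemma IV.3.** *Under Assumptions 1 and 4, $\mathcal S=\{z^\star\}$ and $F$ has an error bound on $\{z:\|z-z^\star\|<\delta\}$.*

The second class consists of the *piecewise linear-quadratic* (PLQ) functions. The domain of such a function is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use one structural fact, as does [1]: the subdifferential of a proper closed convex PLQ function has a graph that is a finite union of polyhedra [16, Prop. 12.30].

**Lemma IV.4.** *Under Assumption 1, if $f$, $g$ and $h$ are PLQ, then $F$ has an error bound on every bounded set.*

The two rate theorems follow from these lemmas.

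**Theorem IV.5** ([1, Thm. IV.5])**.** *Under Assumptions 1 and 2, let $F$ be metrically subregular for $0$ at every point of $\mathcal S$. For Algorithm 1, $d_S(z^k,\mathcal S)$ then tends to zero Q-linearly, and $z^k$ converges R-linearly to a point of $\mathcal S$. The hypothesis on $F$ is met if $f$, $g$, $h$ are PLQ. It is also met under Assumption 4, and the solution is then unique.*

**Theorem IV.6** ([1, Thm. IV.6])**.** *Under Assumptions 1–3, the iterates of Algorithm 2 satisfy $\mathbb E\,d^2_{\Pi^{-1}S}(z^k,\mathcal S)\to0$ Q-linearly in each of the following cases:*

*(i) $F$ is globally metrically subregular for $0$;*

*(ii) Assumption 4 holds globally, and the solution is then unique;*

*(iii) $f$, $g$, $h$ are PLQ and the iterates lie in a fixed compact set $\mathcal C$. Such a set exists if $\operatorname{dom}g$ and $\operatorname{dom}h^*$ are compact.*

All five results of this section are proved in Appendix C.

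## V. Conclusions

Convergence of TriPD and of its block-coordinate version follows from the one-step inequality (9) and the escape estimate (12). Neither needs a splitting framework, a cocoercivity theorem or a martingale convergence theorem. Appendix B uses only the continuity of $T$ and Lemma II.1, so it applies to any continuous map on a Euclidean space that satisfies (9) with respect to a nonempty set of all its fixed points. The multi-agent results of [1, Sec. V] are obtained there by specializing the four theorems above, and that reduction is unchanged.

## Appendix A: The Deterministic Algorithm

**Proof of Lemma II.1.** Put $(a,b)=Tz-z$, so that $\bar x-x=b$ and $\bar u-u=a-\Sigma Lb$. By (2), the two proximal steps in (7) say that

$$
L\bar x-\Sigma^{-1}a\in\partial h^*(\bar u),\qquad
-\nabla f(x)-L^\top\bar u-\Gamma^{-1}b\in\partial g(\bar x). \tag{16}
$$

Compare (16) with (5) by monotonicity of $\partial h^*$ and $\partial g$, and add the two inequalities. The terms $\pm\langle L(\bar x-x^\star),\bar u-u^\star\rangle$ cancel, leaving

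$$
\langle Tz-z,\bar z-z^\star\rangle_S\le\langle\nabla f(x)-\nabla f(x^\star),x^\star-\bar x\rangle. \tag{17}
$$

Bound $f(x^\star-\frac b2)$ and $f(x+\frac b2)$ from below by convexity and from above by (4):

$$
\begin{aligned}
f(x)+\langle\nabla f(x),x^\star-\tfrac b2-x\rangle&\le f(x^\star)-\langle\nabla f(x^\star),\tfrac b2\rangle+\tfrac{\beta_f}{8}\|b\|_Q^2,\\
f(x^\star)+\langle\nabla f(x^\star),x+\tfrac b2-x^\star\rangle&\le f(x)+\langle\nabla f(x),\tfrac b2\rangle+\tfrac{\beta_f}{8}\|b\|_Q^2.
\end{aligned}
$$

Their sum says that the right side of (17) is at most $\frac{\beta_f}{4}\|b\|_Q^2$. Since $Tz-\bar z=(\Sigma Lb,0)$,

$$
\begin{aligned}
\|Tz-z^\star\|_S^2-\|z-z^\star\|_S^2
&=2\langle Tz-z,Tz-z^\star\rangle_S-\|Tz-z\|_S^2\\
&\le\tfrac{\beta_f}{2}\|b\|_Q^2+2\langle a,Lb\rangle-\|(a,b)\|_S^2
=-\|(a,b)\|_G^2 .
\end{aligned}
$$

This is (9). Taking $z=z^\star$ gives $Tz^\star=z^\star$. Conversely, if $Tz=z$, then $a=0$, $b=0$ and $\bar z=z$, so (16) reduces to (5). ∎

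**Proof of Theorem II.2.** Inequality (10) is (9) at $z=z^k$. It shows that $(z^k)$ is bounded and that $\sum_k\|Tz^k-z^k\|_G^2<\infty$. There is therefore a cluster point $z^\infty$, and $Tz^\infty=z^\infty$ by continuity, so $z^\infty\in\mathcal S$. By (10), $\|z^k-z^\infty\|_S$ is nonincreasing. It tends to zero along a subsequence, hence along the whole sequence. ∎

## Appendix B: The Randomized Algorithm

**Proof of Lemma III.2.** Block $i$ of $\hat T^{(\epsilon)}z$ is taken from $Tz$ with probability $p_i$ and from $z$ otherwise. Thus

$$
\mathbb E\|U_i(\hat T^{(\epsilon)}z-z^\star)\|_S^2-\|U_i(z-z^\star)\|_S^2
=p_i\big(\|U_i(Tz-z^\star)\|_S^2-\|U_i(z-z^\star)\|_S^2\big).
$$

Divide by $p_i$ and sum over $i$. Since $\sum_ip_i^{-1}U_iSU_i=W$ and $\sum_iU_iSU_i=S$, inequality (9) gives (11).

For (12), let $q_j(z)=\mathbb P_z(\max_{k\le j}\|z^k-z^\star\|_W>\rho)$. We show by induction on $j$ that $q_j(z)\le\rho^{-2}\|z-z^\star\|_W^2$ for all $z$. If $\|z-z^\star\|_W>\rho$, the bound exceeds $1$. Otherwise $q_0(z)=0$, and conditioning on the first draw gives

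$$
q_{j+1}(z)=\mathbb E\,q_j(\hat T^{(\epsilon)}z)\le\rho^{-2}\,\mathbb E\|\hat T^{(\epsilon)}z-z^\star\|_W^2\le\rho^{-2}\|z-z^\star\|_W^2 .
$$

Now let $j\to\infty$. ∎

**Proof of Theorem III.3.** Inequality (13) is (11) at $z=z^k$, because $\epsilon^{k+1}$ is independent of the earlier draws.

*The iterates approach $\mathcal S$.* Taking expectations in (13) and summing gives

$$
\mathbb E\sum_{k\ge0}\|Tz^k-z^k\|_G^2\le\|z^0-z^\star\|_W^2,
$$

so $Tz^k-z^k\to0$ a.s. Letting $\rho\to\infty$ in (12) shows that $(z^k)$ is a.s. bounded. Hence it a.s. has a cluster point, which is fixed by the continuous map $T$ and so lies in $\mathcal S$.

*The iterates are Cauchy.* Fix $\rho>0$, and let $\tau$ be the first $k$ with $d_W(z^k,\mathcal S)<\rho^2$. We have just seen that $\tau$ is a.s. finite. Condition on the string $(\epsilon^1,\dots,\epsilon^\tau)$, which takes countably many values. Then $z^\tau$ is a fixed vector within $\rho^2$ of a fixed $s\in\mathcal S$. The later draws are still independent copies of $\epsilon$, because the event $\{\tau=k\}$ depends only on the first $k$ draws.

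By (12), with conditional probability at least $1-\rho^2$, we have $\|z^k-s\|_W\le\rho$ for all $k\ge\tau$. Averaging over the strings gives

$$
\mathbb P\Big(\limsup_{j,k\to\infty}\|z^j-z^k\|_W>2\rho\Big)\le\rho^2 .
$$

Letting $\rho\downarrow0$ shows that $(z^k)$ is a.s. Cauchy. Its limit is the cluster point found above. ∎

## Appendix C: The Linear Rates

**Proof of Lemma IV.2.** With $(a,b)=Tz-z$, inclusion (16) says that

$$
v:=-S(a,b)+\big(0,\nabla f(\bar x)-\nabla f(x)\big)\in F\bar z .
$$

Both $v$ and $\bar z-z=(a-\Sigma Lb,b)$ have norm at most a constant times $\|(a,b)\|$, where (3) is used for $v$. If $\bar z\in\mathcal K$, then $d(z,\mathcal S)\le\|z-\bar z\|+\eta\|v\|$. By equivalence of norms there is $c>1$, independent of $z$, with

$$
d_W^2(z,\mathcal S)\le c\,\|Tz-z\|_G^2 .
$$

Apply (11) with $z^\star$ the point of $\mathcal S$ nearest to $z$ in $\|\cdot\|_W$. This gives (15) with $\theta=1-1/c$. ∎

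**Proof of Lemma IV.3.** Consider the convex function

$$
\varphi(u,x)=h^*(u)-\langle Lx^\star,u\rangle+f(x)+g(x)+\langle L^\top u^\star,x\rangle .
$$

By (5), $z^\star$ minimizes $\varphi$. By Assumption 4, $\|w-z^\star\|\le\eta\|y\|$ whenever $\|w-z^\star\|<\delta$ and $y\in\partial\varphi(w)$.

Let $\|z-z^\star\|<\delta$ and $w=\operatorname{prox}^{I/\eta}_\varphi(z)$. This proximal mapping is nonexpansive and fixes $z^\star$, so $\|w-z^\star\|<\delta$. Since $(z-w)/\eta\in\partial\varphi(w)$, we get $\|w-z^\star\|\le\|z-w\|$. Hence $\|z-z^\star\|\le2\|z-w\|$.

Any $v\in Fz$ differs from an element of $\partial\varphi(z)$ by $(-L(x-x^\star),L^\top(u-u^\star))$, which is orthogonal to $z-z^\star$. Therefore

$$
\langle v,z-z^\star\rangle\ge\varphi(z)-\varphi(z^\star)\ge\varphi(z)-\varphi(w)\ge\frac{\|z-w\|^2}{\eta}\ge\frac{\|z-z^\star\|^2}{4\eta}.
$$

It follows that $\|z-z^\star\|\le4\eta\|v\|$, which gives the error bound. The case $v=0$ shows that $z^\star$ is isolated in the convex set $\mathcal S$, so $\mathcal S=\{z^\star\}$. ∎

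**Proof of Lemma IV.4.** We have $(v_1,v_2)\in F(u,x)$ exactly when

$$
u\in\partial h(v_1+Lx)\quad\text{and}\quad v_2-L^\top u\in\partial(f+g)(x).
$$

Both $h$ and $f+g$ are PLQ, so the graph of $F$ is a finite union of polyhedra. It suffices to prove (14) when $\mathcal K$ is a closed cube, with the $\ell_1$ norm of $v$. Pairs with $\|v\|_1>1$ satisfy it once $\eta\ge\max_{\mathcal K}d(\cdot,\mathcal S)$.

Split the remaining pairs, those with $z\in\mathcal K$, $v\in Fz$ and $\|v\|_1\le1$, according to the closed orthant containing $v$. They form finitely many polytopes, on each of which $\|v\|_1$ is linear. Enlarge $\eta$ until $d(z,\mathcal S)\le\eta\|v\|_1$ holds at every vertex. This is possible because there are finitely many vertices, and $v=0$ forces $z\in\mathcal S$. The left side is convex and the right side is linear on each polytope, so the inequality holds throughout. ∎

**Proof of Theorem IV.5.** By Theorem II.2, $z^k\to z^\infty\in\mathcal S$. By continuity, $\bar z^k\to z^\infty$ as well, so $\bar z^k$ eventually lies in a set on which $F$ has an error bound. Lemma IV.2 with $m=1$ and $p_1=1$ gives $d_S(z^{k+1},\mathcal S)\le\sqrt\theta\,d_S(z^k,\mathcal S)$ for all large $k$.

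Let $s^k$ be the point of $\mathcal S$ nearest to $z^k$ in $\|\cdot\|_S$. By (10), $\|z^\infty-s^k\|_S\le\|z^k-s^k\|_S$. Hence $\|z^k-z^\infty\|_S\le2d_S(z^k,\mathcal S)$, which is the R-linear rate. The two sufficient conditions are Lemmas IV.4 and IV.3. ∎

**Proof of Theorem IV.6.** In each case $F$ has an error bound on a fixed set $\mathcal K$ containing every $\bar z^k$. In cases (i) and (ii) take the whole space, using Lemma IV.3 for (ii). In case (iii) take the image of $\mathcal C$ under the continuous map $z\mapsto\bar z$, and use Lemma IV.4. Applying (15) at $z^k$ and taking expectations gives

$$
\mathbb E\,d_W^2(z^{k+1},\mathcal S)\le\theta\,\mathbb E\,d_W^2(z^k,\mathcal S)\qquad\text{for all }k.
$$

Finally, suppose that $\operatorname{dom}g$ and $\operatorname{dom}h^*$ are compact. Each entry of $x^k$ is an entry of $x^0$ or of some $\bar x^j\in\operatorname{dom}g$, so the $x^k$ lie in a fixed cube. Each entry of $u^k$ is an entry of $u^0$ or of some $\bar u^j+\Sigma L(\bar x^j-x^j)$ with $\bar u^j\in\operatorname{dom}h^*$, so the same holds for the $u^k$. ∎
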